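# Finite-State Supervisors for Non-terminating Processes are Maximally Permissive up to Positive Regular Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervisory control problems over $\omega$-regular languages need not have a maximally permissive solution. We show that no *positive regular test* detects this loss. Such a test quantifies over infinite words with arbitrary alternation, relates them by synchronous $\omega$-automata, and refers positively to the closed-loop behavior. Under full observation, every solvable problem has an increasing chain of finite-state non-conflicting supervisors such that each test passed by some solution, computable or not, is passed by a member of the chain. Whether a test can be passed is decidable. For lower bounds on a letter-to-letter image of the closed loop, with plant and specification given by a deterministic parity realization, the question is PSPACE-complete. If some events are hidden from the test, infinite memory can be necessary, but the question remains decidable. For the deterministic strategies of reactive synthesis it is undecidable.

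## I. Introduction

Supervisory control theory (SCT) asks how to restrict a discrete-event system so that it meets a specification. Its founding result, due to Ramadge and Wonham [2], is that a solvable problem over finite words has a *maximally permissive* solution, and that this solution has finitely many states. Any further question of the form "can the controlled plant still do this?" is then answered by inspecting one finite automaton.

Thistle and Wonham [3], [4] carried SCT over to non-terminating processes, where plant and specification both have liveness properties. Majumdar and Schmuck [1] reduced that problem to obliging games [5]. They point out that a maximally permissive supervisor need no longer exist, and therefore leave permissiveness out of the problem statement. The resulting algorithm returns some correct supervisor, which may remove much of what the plant was built to do.

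The difficulty is that a supervisor must turn each "eventually" into a deadline, and a later deadline is more permissive. The obvious remedy is to fix a constant deadline $N$ and compute the most permissive supervisor $f_N$ that meets it. But a deadline may depend on the past in an arbitrary way. There can be solutions that no $f_N$ contains, and no other countable family need contain them all either. If a desired behavior is missing under $f_N$, the designer does not know whether a larger constant would restore it, whether a growing deadline is needed, or whether nothing helps.

The main contribution of this paper settles this question for *positive regular tests*. These express requirements such as "every admissible order can be executed, in a way that leaves every later change of the order executable". Under full observation, **if any solution passes a test, then some $f_N$ passes it.** One can decide whether this is the case and compute $N$ (Thm. III.2). For any finite list of tests, one finite-state supervisor is therefore as good as all solutions together.

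Three further results determine the scope of this theorem.

- If the test sees the closed loop through a projection that erases events, finite memory no longer suffices. The problem is still decidable, and computable supervisors suffice (Thm. VI.1).
- Decidability and finite memory persist under partial observation if all controllable events are observable (Thm. VI.2). Without that condition, without positivity, or for reactive strategies, the problem is undecidable (Prop. VI.3).
- Meeting a lower bound on a letter-to-letter image of the closed loop is PSPACE-complete, given a deterministic parity realization and a Büchi automaton for the bound (Thm. VI.4).

The proofs rest on a result about logic (Thm. V.1). A monadic sentence over $\mathbb N$ that positively uses a well-founded notion of "small set" stays true when "small" is read as "of size at most $n$", for a computable $n$.

*Other Related Work:* Hausmann and Piterman [6] improve the time and memory bounds for obliging games. The counters in $f_N$ are those of the permissive strategies of Bernet, Janin and Walukiewicz [7]; see also [8]. Such strategies subsume competitors of bounded memory, whereas our competitors are arbitrary. Pinchinat and Riedweg [9] compute maximally permissive controllers when they exist. Thistle and Wonham [3] allow a lower bound on the closed-loop language itself, which is the simplest test.

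For constant bounds, the logic of Sec. V is a form of Colcombet's cost monadic logic, whose boundedness problem is decidable on finite and infinite words [10], [11]. We adapt his stabilization semigroups, his under- and over-computations, and his two powerset constructions. The new point is that position-dependent bounds, of any ordinal rank, achieve no more than constants. The closest precedent is Bojańczyk's limitedness game [12], which compares bounds with liveness conditions for one $\forall\exists$ alternation over finite words. Related collapses are known for lookahead in regular games [13] and for ordinal ranks of monadic witnesses on trees [14].

## II. Preliminaries

*Formal Languages.* Positions of words are numbered by $\mathbb N=\{0,1,\dots\}$. We write $\operatorname{pfx}$ for the set of finite prefixes. For a prefix-closed $L$, the set $\lim L$ consists of the infinite words all of whose prefixes lie in $L$. A relation between infinite words is *regular* if it is an $\omega$-regular language over the product alphabet. All alphabets are finite.

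*Colors.* A *color sequence* is a word over a finite subset of $\mathbb N$. An infinite one is *even* if the largest color occurring infinitely often is even. A *burst* is a set of positions that all have the same odd color, with no larger color between any two of them. An infinite sequence is even iff it has no infinite burst. A sequence is *$N$-bounded* if all its bursts have at most $N$ elements.

*Semigroups.* We use the following facts about a finite semigroup $S$; see [15] for (F1) and [16] for the others.

- **(F1)** Every nonempty finite sequence over $S$ is the leaf sequence of an ordered tree of height at most $9|S|$ with the following property. Each inner node is labeled by the product of its children, and either it has two children or all its children carry the same idempotent.
- **(F2)** If idempotents $e,g$ generate the same two-sided ideal, that is, lie in the same $\mathcal J$-class, and $g=eg=ge$, then $g=e$.
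- **(F3)** For every regular $\mathcal L\subseteq A^\omega$ one can compute a morphism $h$ from $A^+$ to a finite semigroup that *saturates* $\mathcal L$: each set $h^{-1}(s)\,h^{-1}(e)^\omega$ is contained in $\mathcal L$ or disjoint from it.

## III. The Permissive Supervisor Synthesis Problem

### A. Problem Statement

We use the setting of [1]. The events $\Sigma$ are partitioned into controllable events $\Sigma_c$ and uncontrollable events $\Sigma_{uc}$. A *plant* consists of a nonempty prefix-closed regular language $L_P\subseteq\Sigma^*$ and a regular language $\mathcal L_P\subseteq\lim L_P$. A *specification* is a regular language $\mathcal L_S\subseteq\Sigma^\omega$.

A *supervisor* is any map $f:\Sigma^*\to2^\Sigma$ with $\Sigma_{uc}\subseteq f(s)$ for all $s$. Let $T_f$ be the set of words of $L_P$ in which each event is enabled by $f$. The *closed-loop behavior* is $\mathcal B_f=\lim T_f\cap\mathcal L_P$. We call $f$ a *solution* if
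$$\mathcal B_f\subseteq\mathcal L_S\qquad\text{and}\qquad T_f\subseteq\operatorname{pfx}\mathcal B_f .$$
The second condition says that $f$ is *non-conflicting*.

**Definition III.1.** A *(positive regular) test* is a sentence whose variables range over infinite words, each over its own alphabet. It is built with $\wedge,\vee,\exists,\forall$ from regular relations and from atoms $\mathsf{Loop}(x)$. A solution $f$ *passes* the test if the sentence is true when $\mathsf{Loop}(x)$ is read as $x\in\mathcal B_f$.

Regular relations are closed under complement, so only $\mathsf{Loop}$ is restricted to positive use. Positions and sets of positions can be encoded as binary words.

**Problem 1 (Permissive Supervisor Synthesis).** Given a plant, a specification and a test, find a solution that passes the test, or report that there is none. ◁

**Example III.1.** Let $\theta:\Sigma\to\Delta$ give the output of each event, and let $\mathcal R\subseteq\Delta^\omega$ be regular. The *interface lower bound* $\mathcal R\subseteq\theta(\mathcal B_f)$ is the test
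$$\forall w\,\big(w\notin\mathcal R\ \vee\ \exists x\,(\mathsf{Loop}(x)\wedge\theta(x)=w)\big).\tag{1}$$
We may further require that for each time $t$, and each $w'\in\mathcal R$ that agrees with $w$ before $t$, some closed-loop word with output $w'$ agrees with $x$ before $t$. This is the $\forall\exists\forall\exists$ requirement from the introduction. ◁

### B. Automata Representations

A *parity realization* is a deterministic machine $M=(Q,\Sigma,\delta,q_0)$ that generates $L_P$, has only reachable states, and carries two colorings $\Omega_P,\Omega:Q\to\mathbb N$. Each position of a word gets the color of the state entered there. For $x\in\lim L_P$ we require:

- $x$ is even for $\Omega_P$ iff $x\in\mathcal L_P$;
- $x$ is even for $\Omega$ iff $x\notin\mathcal L_P$ or $x\in\mathcal L_S$.

A product of deterministic parity automata gives such a realization. We fix one. Unless stated otherwise, colors refer to $\Omega$.

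A nonempty prefix-closed $T\subseteq L_P$ equals $T_f$ for some solution $f$ iff

- **(T1)** $T\Sigma_{uc}\cap L_P\subseteq T$,
- **(T2)** every word of $\lim T$ is even, and
- **(T3)** $T\subseteq\operatorname{pfx}(\lim T\cap\mathcal L_P)$.

For sufficiency, take $f(s)=\Sigma_{uc}\cup\{\sigma\mid s\sigma\in T\}$. We also call such a language $T$ a solution. It has a finite-state supervisor iff it is regular.

### C. Bounded Supervisors

A solution is *$N$-bounded* if all its words are.

**Lemma III.1.** (a) If there is an $N$-bounded solution, then there is a greatest one. It is realized by a computable supervisor $f_N$ with at most $|Q|(N+1)^k$ states, where $k$ is the number of odd colors.

(b) Every regular solution is $N$-bounded for some computable $N$.

*Proof.* (a) Extend $M$ by one counter for each odd color, which counts its occurrences since the last larger color. A word is $N$-bounded iff no counter ever exceeds $N$. Consider sets $Z$ of extended states, with counters at most $N$, such that no uncontrollable transition leaves $Z$ and every state of $Z$ starts an $\Omega_P$-even path inside $Z$. These sets are closed under union, and the states visited by any $N$-bounded solution form one. The words that stay in the largest such set satisfy (T1)–(T3).

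(b) Let $N$ be the number of states in the product of $M$ with a deterministic machine for $T$. In a burst with more than $N$ positions, two positions enter the same state. Repeating the cycle between them contradicts (T2). ∎

The closed loops of the $f_N$ increase with $N$. The following theorem, proved in Sec. VI-A, is the main result.

**Theorem III.2.** Problem 1 is decidable. If some solution passes the given test, then one can compute an $N$ such that $f_N$ passes it.

By positivity, all later members of the chain pass the test too. So for each finite set of tests, a single $f_N$ passes every one of them that any solution passes.

### D. Two Examples

**Example III.2.** Let $L_P=\{a,b\}^*$ and $\mathcal L_P=\{a,b\}^\omega$, with both events controllable, and require infinitely many $a$. For any $g:\mathbb N\to\mathbb N$, we obtain a solution by allowing at most $g(i)$ consecutive $b$ after the $i$-th $a$. By König's lemma, every solution is contained in one of these. By diagonalization, every countable family of solutions misses some solution, in the sense that no member contains it. So Thm. III.2 cannot be proved by showing that each solution lies below some $f_N$. ◁

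**Example III.3.** Take a nondeterministic finite automaton with language $L\neq\emptyset$ and transition costs $0$ and $1$. Use its transitions as controllable events, with their letters as outputs, and let accepting runs continue with $\#^\omega$. Put $\mathcal L_P=\lim L_P$, require finite total cost, and use the costs as colors. Then $f_N$ passes (1) for $\mathcal R=L\#^\omega$ iff every word of $L$ has an accepting run of cost at most $N$. Thus Problem 1 already contains Hashiguchi's limitedness problem [17]. ◁

**Remark 1.** If $\mathcal L_P=\Sigma^\omega$ and all events are controllable, the closed-loop behaviors are the nonempty topologically closed subsets of $\mathcal L_S$. Thm. III.2 therefore implies that a regular relation which contains a closed relation with the same domain also contains a regular closed one with that domain.

## IV. From Supervisors to Budgets

We first describe the deadlines that an arbitrary solution can impose.

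### A. Budgets

A set $\{y'_1<\dots<y'_k\}$ is a *spread* of $\{y_1<\dots<y_k\}$ if $y_i\le y'_i$ for all $i$. We write $Y<Y'$ if $\max Y<\min Y'$.

**Definition IV.1.** A *budget* is a family $\mathfrak s$ of finite subsets of $\mathbb N$ such that

- **(B1)** all sets with at most two elements are in $\mathfrak s$,
- **(B2)** $\mathfrak s$ is closed under subsets and spreads, and
- **(B3)** every infinite set has a finite initial segment outside $\mathfrak s$.

For $n\ge2$, the *constant budget* $[n]$ consists of the sets with at most $n$ elements. Another budget is $\{Y\mid |Y|\le 2+\min Y\}$. Families of this kind, and the following product, are familiar from Banach space theory [18].

Let $\mathfrak s\circ\mathfrak t$ consist of all unions of nonempty sets $Y_1<\dots<Y_k$ from $\mathfrak t$ with $\{\min Y_1,\dots,\min Y_k\}\in\mathfrak s$. This product is associative, and we write $\mathfrak s^c$ for its powers. Note that $[n]^c=[n^c]$. Adding one element at either end of a set in $\mathfrak s$ gives a set in $\mathfrak s^2$.

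**Lemma IV.1.** Let $\mathfrak s,\mathfrak t$ be budgets.

(a) $\mathfrak s\circ\mathfrak t$ is a budget containing $\mathfrak s$ and $\mathfrak t$.

(b) Every finite $Y\notin\mathfrak s^4$ can be partitioned into sets $Z_1<\dots<Z_k$, none in $\mathfrak s$, with $\{\min Z_1,\dots,\min Z_k\}\notin\mathfrak s$.

*Proof.* (a) Only (B3) needs an argument. Cut an infinite set into finite sets $Z_1<Z_2<\cdots$ outside $\mathfrak t$. Choose $k$ with $\{\max Z_1,\dots,\max Z_k\}\notin\mathfrak s$. Suppose that $Z_1\cup\dots\cup Z_k$ is a union of sets $Y_i$ as in the definition of $\mathfrak s\circ\mathfrak t$. No $Z_j$ lies inside one $Y_i$, so each $Z_j$ contains some $\min Y_i$. The maxima of the $Z_j$ then form a spread of a subset of the minima of the $Y_i$. This contradicts (B2).

(b) Repeatedly remove the shortest initial segment outside $\mathfrak s$. This gives sets $Z_1,\dots,Z_k\in\mathfrak s^2$ and a remainder in $\mathfrak s$. If the minima of the $Z_i$ formed a set in $\mathfrak s$, we would have $Y\in\mathfrak s^2\circ\mathfrak s^2$. So they do not, and we add the remainder to $Z_k$. ∎

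### B. Solutions vs. Budgets

**Lemma IV.2.** Let $L\subseteq L_P$ be prefix-closed, and let every word of $\lim L$ be even. Then some budget contains all bursts of all words of $L\cup\lim L$.

*Proof.* Let $\mathfrak s$ consist of the sets with at most two elements and all spreads of bursts of words of $L$. Then (B1) and (B2) hold. Bursts of words of $\lim L$ are finite, so they are bursts of prefixes.

Suppose that all finite initial segments of $\{y_1<y_2<\cdots\}$ are in $\mathfrak s$. For each $n\ge3$, some $s_n\in L$ then has a burst $\{b_{n,1}<\dots<b_{n,n}\}$ with $b_{n,i}\le y_i$. Pass to a subsequence on which these bursts have the same color, the $s_n$ converge to some $x\in\lim L$, and each $b_{n,i}$ is eventually a constant $b_i$. Then $\{b_1,b_2,\dots\}$ is an infinite burst of $x$, a contradiction. ∎

Call a state $q$ *viable* if the problem with initial state $q$ has a solution. By [1], [4], one can compute the set $W$ of viable states and a regular solution $T_q$ for each $q\in W$.

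If $T$ is a solution and $s\in T$, then $\{t\mid st\in T\}$ is a solution from $\delta(q_0,s)$. So every solution stays in $W$. Let $\mathcal X$ be the regular set of words of $\mathcal L_P\cap\mathcal L_S$ whose path stays in $W$. Then $\mathcal B_f\subseteq\mathcal X$ for every solution $f$.

**Lemma IV.3.** Let $L\subseteq L_P$ be nonempty and prefix-closed. Suppose that its paths stay in $W$ and that every word of $\lim L$ is even. Then
$$T=\bigcup_{s\in L}s\,T_{\delta(q_0,s)}$$
is a solution containing $L$. It is effectively regular if $L$ is regular, and decidable if $L$ is decidable.

*Proof.* The language $T$ is prefix-closed and inherits (T1) and (T3) from the $T_q$. For (T2), let $x\in\lim T\setminus\lim L$. Only finitely many prefixes $s$ of $x$ lie in $L$. For one of them, $sT_{\delta(q_0,s)}$ contains infinitely many prefixes of $x$. Then $x\in s\lim T_{\delta(q_0,s)}$, so $x$ is even. The last claim follows by grouping the words $s$ by the state they reach. ∎

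Taking $L=\operatorname{pfx}(x)$ shows that $\mathcal X$ is the union of the behaviors of all solutions. Hence (1) with $\mathcal R=\theta(\mathcal X)$ asks for a supervisor that is maximally permissive as seen through $\theta$.

## V. From Budgets to Constants

*Budget formulas* are built like tests, with atoms $\mathsf{Bd}(z)$ in place of $\mathsf{Loop}(x)$. Here the letters of $z$ carry colors. The atom holds *under* $\mathfrak s$ if every burst of $z$ is in $\mathfrak s$. Enlarging the budget preserves truth.

**Theorem V.1.** It is decidable whether a budget sentence holds under some budget. If it does, one can compute an $n$ such that it holds under $[n]$.

We attach to each formula a finite algebraic object that does not depend on the budget. It determines the truth of the formula up to replacing the budget by one of its powers.

### A. Trees

A *$\sharp$-semigroup* is a finite semigroup $S$ with a map $e\mapsto e^\sharp$ from idempotents to idempotents such that $ee^\sharp=e^\sharp e=e^\sharp$.

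A *row* is a sequence of consecutive nonempty finite intervals of $\mathbb N$, called *cells*. Its *start set* consists of the first positions of its cells. Given labels in $S$ on the cells of a finite row, a *tree* over it is an ordered tree whose leaves are the cells. The *value* of a leaf is its label. Inner nodes are of two kinds:

- A *plain* node has the product of its children's values as its value.
- A *sharp* node has at least two children, all with the same idempotent value $e$. Its value is $e^\sharp$.

Each node covers an interval. The *support* of an inner node is the set of first positions of its children. A tree is

- *$\mathfrak s$-tight* if every plain node has its support in $\mathfrak s$,
- *$\mathfrak s$-wide* if no sharp node has its support in $\mathfrak s$,
- *$\mathfrak s$-exact* if it is both, and
- *$m$-branching* if every sharp node has at least $m$ children.

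Binary plain nodes violate none of these conditions. An $\mathfrak s^m$-wide tree is $m$-branching, by (B1).

A *forest* over an infinite row cuts it into finite rows and puts a tree on each, with values $s,e,e,\dots$ for an idempotent $e$. Its value is $(s,e)$. Height bounds and the four properties above apply to a forest tree by tree.

**Lemma V.2.** From $S$ one can compute $H_S$ such that, for every budget $\mathfrak s$, every labeled row has an $\mathfrak s$-exact tree (if finite) or forest (if infinite) of height at most $H_S$.

*Proof.* For finite rows we use induction on an ideal $I$ of $S$ that contains all labels. The empty ideal is trivial. Otherwise remove a maximal $\mathcal J$-class from $I$ to obtain an ideal $I'$. By (F2), if $e\in I$ is idempotent and $e^\sharp\ne e$, then $e^\sharp\in I'$.

Call a factor of the row *falling* if it has an exact tree of height at most $9|S|$ with value in $I'$. We claim that a row without falling factors has an exact tree of height at most $9|S|$. Take the tree from (F1), and declare a node sharp iff its support is outside $\mathfrak s$. Such a node has at least three children, which therefore carry one idempotent $e$. If $e^\sharp\ne e$ at some sharp node, then a lowest such node covers a falling factor. So $e^\sharp=e$ at all sharp nodes, no value changes, and the claim follows.

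From an arbitrary row, repeatedly cut off the shortest prefix that contains a falling factor. Each piece consists of a possibly empty row without falling factors, followed by a falling factor. So it has an exact tree of height at most $9|S|+1$ with value in $I'$. Treat the pieces as cells and apply the induction hypothesis. Attach a tree for the remainder, if there is one, by a binary node. The height bound grows by at most $9|S|+2$.

For an infinite row, fix such a tree for every finite factor. By Ramsey's theorem, the row can be cut so that all factors but the first have the same value $t$. Some power $t^n$ with $n\le|S|$ is idempotent. Join the trees after the first in groups of $n$, using binary nodes. ∎

For $E\subseteq S$, let $\langle E\rangle$ be the closure of $E$ under product and $\sharp$. Put
$$\langle E\rangle^\circ=\{ae^\sharp b\mid a,e,b\in\langle E\rangle,\ e\text{ idempotent}\}.$$
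A tree with labels in $E$ has its value in $\langle E\rangle$. If it has a sharp node, its value is in $\langle E\rangle^\circ$. The next lemma provides converses. We say that a row *carries* a tree if the tree exists for some labeling of the cells by elements of $E$.

**Lemma V.3.** From $S$ and $m\ge2$ one can compute $d\ge H_S$ such that the following holds for all nonempty $E\subseteq S$ with $EE=E$, all $t\in\langle E\rangle$, and all budgets $\mathfrak s$.

(a) For some $n_t\le d$, every row with $n\ge n_t$ cells carries an $\mathfrak s$-tight $m$-branching tree of value $t$ and height at most $n$.

(b) If $t\in\langle E\rangle^\circ$, every finite row with at least $d$ cells carries such a tree of height at most $d$.

(c) Every finite row with start set outside $\mathfrak s^d$ carries an $\mathfrak s$-wide tree of value $t$ and height at most $d$.

*Proof.* There are finitely many pairs $(E,t)$, so we may treat each separately. Fix an expression for $t$ over $E$.

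(a) Unfold the expression, using binary nodes for products and $m$-ary sharp nodes for $\sharp$. Let $n_t$ be the number of leaves. Since $E=EE$, any leaf can be split in two, which gives all larger numbers of leaves. Every inner node has at least two children, which gives the height bound.

(b) Let $t=ae^\sharp b$. Any sufficiently large number of cells can be written as $n_a+jn_e+n$ with $j\ge m$ and $n_b\le n<n_b+n_e$. By (a), place a tree for $a$, then $j$ trees for $e$ under one sharp node, then a tree for $b$. Join the three parts by binary nodes.

(c) We show by induction that for an expression of depth at most $j$, a start set outside $\mathfrak s^{4^j}$ gives a tree of height at most $j+1$. If $t\in E$, one plain node suffices, because $E=E^k$ for every $k$. Otherwise split the row by Lem. IV.1(b), applied to $\mathfrak s^{4^{j-1}}$. If $t=t't''$, realize $t'$ on the first part and $t''$ on the rest. If $t=e^\sharp$, realize $e$ on every part and join the parts by a sharp node. Its support is outside $\mathfrak s$. ∎

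### B. Recognizers

We view a valuation of the free variables of a formula as one word $w\in A^\omega$. Given $h:A\to S$, this word becomes a row of singleton cells with labels $h(w_i)$.

**Definition V.1.** Let $S$ be a $\sharp$-semigroup, $h:A\to S$, $F\subseteq S\times S$ and $m\ge2$. The tuple $(S,h,F,m)$ *recognizes* $\varphi$ if for each $H$ one can compute $c$ with the following property. For all budgets $\mathfrak s$, all words $w$, and all forests over $w$ of height at most $H$:

- **(R1)** if the forest is $\mathfrak s$-tight and $m$-branching with value in $F$, then $\varphi(w)$ holds under $\mathfrak s^c$;
- **(R2)** if the forest is $\mathfrak s^c$-wide with value outside $F$, then $\varphi(w)$ fails under $\mathfrak s$.

Both conditions persist when $c$ is increased.

**Proposition V.4.** A recognizer can be computed for every budget formula.

*Proof.* We use induction on the formula.

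▶ *Regular relations.* Take the morphism from (F3) and put $e^\sharp=e$. Let $F$ consist of the pairs $(s,e)$ for which $h^{-1}(s)h^{-1}(e)^\omega$ lies in the relation.

▶ *The atom $\mathsf{Bd}(z)$.* Let $S$ consist of the colors and $\infty$, with $\max$ as product, and let $h$ read the color of $z$. Put $p^\sharp=p$ for even colors $p$, and $p^\sharp=\infty$ otherwise. Let $F$ consist of the pairs $(s,e)$ where $s\ne\infty$ and $e$ is an even color. We take $m=2$ and $c=H+3$.

For (R1), no node has value $\infty$, so each value is the largest color covered by the node. Let $Y$ be a burst. Among consecutive intervals that all have the same even largest color, $Y$ meets at most two. Hence $Y$ meets at most two children of any sharp node, and at most three trees of the forest. At a plain node, the first elements of $Y$ in the children form a spread of a subset of the support. By induction, the part of $Y$ under a node of height $j$ lies in $\mathfrak s^{j+1}$. Thus $Y\in\mathfrak s^{H+3}$.

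For (R2), suppose first that no node has value $\infty$. Then $e$ is odd and $z$ has an infinite burst. Otherwise a lowest node with value $\infty$ is sharp, and its children have the same odd largest color. Choose one position of this color in each child, obtaining a burst $Y$. The support without its first element is a spread of $Y$ without its last element. So $Y\in\mathfrak s$ would put the support in $\mathfrak s^2$, contrary to wideness.

▶ *Conjunction and disjunction.* Take the direct product of the two $\sharp$-semigroups, the larger $m$, and the corresponding Boolean combination of the two sets $F$. A forest over the product projects to forests of the same shape over both factors.

▶ *Quantifiers.* Let $(S,h,F,m)$ recognize $\varphi(w,z)$ over $A\times B$, and take $d$ from Lem. V.3. Let $S'$ be the semigroup of nonempty subsets of $S$. Put $h'(a)=\{h(a,b)\mid b\in B\}$ and $m'=d$. For $U\in S'$ and an idempotent $E\in S'$, put
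$$\Pi(U,E)=\{(ut,e)\mid u\in U,\ t,e\in\langle E\rangle,\ e\text{ idempotent}\}.$$
The remaining data depend on the quantifier:

| Formula | $E^\sharp$ | $(U,E)\in F'$ iff |
|---|---|---|
| $\exists z\,\varphi$ | $\langle E\rangle^\circ$ | $\Pi(U,E)\cap F\neq\emptyset$ |
| $\forall z\,\varphi$ | $\langle E\rangle$ | $\Pi(U,E)\subseteq F$ |

Both choices give $\sharp$-semigroups. Indeed, induction on expressions, using $E=EE$ and $e^\sharp=ee^\sharp=e^\sharp e$, gives $E\langle E\rangle=\langle E\rangle E=\langle E\rangle$. So both sets absorb $E$, and $\langle E\rangle$ is idempotent. The set $\langle E\rangle^\circ$ is idempotent because it is an ideal of $\langle E\rangle$ and $ae^\sharp b=(ae^\sharp e)(ee^\sharp b)$.

Consider an $S'$-tree of height at most $H$ and value $U$ over an interval of $w$. An *extension* is a choice of $z$ on that interval. We claim the following, where all resulting $S$-trees have height at most $dH$.

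- **(∃1)** If the tree is $\mathfrak s$-tight and $d$-branching, then each $u\in U$ is the value of an $\mathfrak s$-tight $m$-branching tree over some extension.
- **(∃2)** If it is $\mathfrak s^d$-wide, then each extension has an $\mathfrak s$-wide tree with value in $U$.
- **(∀1)** If it is $\mathfrak s$-tight, then each extension has an $\mathfrak s^m$-tight $m$-branching tree with value in $U$.
- **(∀2)** If it is $\mathfrak s^d$-wide, then each $u\in U$ is the value of an $\mathfrak s$-wide tree over some extension.

We prove these claims by induction on the tree. Leaves are immediate. A plain node is replaced by a plain node with the same support, since the product in $S'$ is the setwise product.

At a sharp node whose children have value $E$, regard the children as cells.

- For (∃1) apply Lem. V.3(b), and for (∀2) apply Lem. V.3(c). The induction hypothesis then realizes the label chosen for each cell.
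- For (∃2) and (∀1), the induction hypothesis supplies a label in $E$ for each cell. Put a tree from Lem. V.2 on top.
  - In (∀1), take it $\mathfrak s^m$-exact. Its value lies in $\langle E\rangle$.
  - In (∃2), take it $\mathfrak s$-exact. It has a sharp node, since otherwise the start set of the row would lie in $\mathfrak s^d$. So its value lies in $\langle E\rangle^\circ$.

The four claims extend to an $S'$-forest of value $(U,E)$, with $\Pi(U,E)$ in place of $U$ and with height bound $H'=dH+d+1$. To see this, regard all trees but the first as the cells of an infinite row.

For (∃2) and (∀1), label these cells using the tree claims and apply the forest case of Lem. V.2. For (∃1) and (∀2), let $(ut,e)\in\Pi(U,E)$ be given, and realize $t,e,e,\dots$ on consecutive groups of cells. In (∃1), use groups of $n_t,n_e,n_e,\dots$ cells and Lem. V.3(a). In (∀2), use groups with start sets outside $\mathfrak s^d$, which exist by (B3), and Lem. V.3(c). In all four cases, apply the tree claim to the first $S'$-tree and join the result to the next tree by a binary node.

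Let $c$ be the constant of $\varphi$ for height $H'$. Claims (∃1) and (∀1), followed by (R1) for $\varphi$, give (R1) for the quantified formula. Claims (∃2) and (∀2) for the budget $\mathfrak s^c$, followed by (R2) for $\varphi$, give (R2). The constant $dmc$ works in every case. ∎

*Proof of Thm. V.1.* For a sentence, $A$ has a single letter $a$. Choose $j$ such that $e=h(a)^j$ is idempotent. The word $a^\omega$ has a forest of value $(e,e)$ and height at most $j$ whose inner nodes are all binary and plain. This forest is $m$-branching, and it is exact for *every* budget. If $(e,e)\in F$, the sentence holds under $[2]^c=[2^c]$ by (R1). Otherwise it fails under every budget by (R2). ∎

## VI. Supervisor Synthesis via Budgets

### A. Formal Reduction

*Proof of Thm. III.2.* If $q_0\notin W$, there is no solution. Otherwise, obtain a budget sentence $\widehat\varphi$ from the test $\varphi$ by replacing each atom $\mathsf{Loop}(x)$ by
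$$x\in\mathcal X\ \wedge\ \exists z\,\big(z\text{ is the color sequence of }x\ \wedge\ \mathsf{Bd}(z)\big).\tag{2}$$

Suppose that a solution $f$ passes $\varphi$. Lem. IV.2, applied to $T_f$, gives a budget under which every $x\in\mathcal B_f$ satisfies (2). By positivity, $\widehat\varphi$ holds under this budget.

Conversely, suppose that $\widehat\varphi$ holds under some budget. By Thm. V.1, it holds under a computable constant budget $[n]$. Let $L$ be the regular set of $n$-bounded words whose path stays in $W$. Lem. IV.3 extends $L$ to a regular solution. By Lem. III.1, this solution is contained in $T_{f_N}$ for a computable $N$. Every word that satisfies (2) under $[n]$ lies in $\lim L\cap\mathcal L_P\subseteq\mathcal B_{f_N}$. So $f_N$ passes $\varphi$.

Thus $\varphi$ can be passed iff $\widehat\varphi$ holds under some budget, which is decidable by Thm. V.1. ∎

### B. Hidden Events

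Now let $\theta:\Sigma\to\Delta\cup\{\varepsilon\}$, and call the erased events *hidden*. An *output test* is a test in which $\mathsf{Loop}(w)$ means $w\in\theta(\mathcal B_f)\cap\Delta^\omega$. The supervisor still observes all events.

**Example VI.1.** Let $L_P=a^*b^*c^*$ and $\mathcal L_P=\lim L_P$, with all events controllable. Require finitely many $b$, hide $a$, and ask that every word of $b^*c^\omega$ be an output. A finite-state solution bounds the number of $b$, so it fails this test. The solution that allows at most as many $b$ as it has seen $a$ passes. ◁

In this example the plant uses a hidden cycle to announce its own deadline. The following proof shows that this is the only way in which infinite memory helps.

**Theorem VI.1.** For a given output test, both of the following are decidable:

(a) whether some finite-state solution passes it;

(b) whether some solution passes it. If so, a computable solution that passes it can be constructed.

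*Proof.* Assume $q_0\in W$. A word $x$ with infinitely many visible events splits into *blocks*, each consisting of hidden events followed by one visible event. The *profile* of a block records its source state, its target state, the set of states it enters, and its visible event. The color of a profile is the largest color entered.

The profile sequence $\bar x$ determines $\theta(x)$ and the set $\operatorname{Inf}(x)$ of states visited infinitely often. The profile sequences of words of $\mathcal X$ therefore form a regular set. Fix a representative block for each profile, and let $\ell$ bound their lengths. Replacing each block of $x\in\mathcal X$ by its representative gives a *normal* word of $\mathcal X$ with the same profile sequence. We use two observations.

- **(H1)** If $x$ is $N$-bounded, so is $\bar x$. Indeed, a burst of $\bar x$ gives a burst of $x$ by choosing a position of largest color in each of its blocks.
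- **(H2)** Let $x$ be normal, and let a factor of $\bar x$ be $n$-bounded. Then the corresponding factor of $x$, even with one more block appended, is $\ell(n+3)$-bounded. Indeed, the blocks met by a burst of $x$, other than the first and last, form a burst of $\bar x$.

▶ (a) Replace $\mathsf{Loop}(w)$ by the statement that some word of $\mathcal X$ with output $w$ has a profile sequence satisfying $\mathsf{Bd}$. This is a budget formula, since it can quantify over the profile sequence directly.

If a finite-state solution passes the test, the resulting sentence holds under a constant budget, by Lem. III.1(b) and (H1). Conversely, if it holds under some budget, then it holds under some $[n]$. By (H2), the argument of Sec. VI-A then gives an $f_N$ that passes the test.

▶ (b) A *silent cycle* is a cycle of hidden events inside $W$ whose largest color is even. A state is *free* if it lies on a silent cycle. Call a word $x\in\mathcal X$ with infinitely many visible events *$\mathfrak s$-admissible* if

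- **(A1)** $\mathfrak s$ contains all bursts of $\bar x$ that lie before the first block entering a free state (all bursts, if there is no such block), and
- **(A2)** $\operatorname{Inf}(x)$ contains a silent cycle, or $\mathfrak s$ contains all bursts of $\bar x$ that lie beyond some position.

Let $\mathcal O_{\mathfrak s}$ be the set of outputs of $\mathfrak s$-admissible words. It is defined by a budget formula: apply $\mathsf{Bd}$ to copies of $\bar x$ in which a suffix or a prefix is recolored $0$. Substitute this formula for $\mathsf{Loop}$. By Thm. V.1 and positivity, it remains to prove the following two claims.

▷ *Every solution $f$ satisfies $\theta(\mathcal B_f)\cap\Delta^\omega\subseteq\mathcal O_{\mathfrak s}$ for some budget $\mathfrak s$.*

Let $L\subseteq T_f$ be prefix-closed, and suppose that every word of $\lim L$ has infinitely many visible events. Then the proof of Lem. IV.2 also applies to bursts of the sequences of completed blocks. This is because any fixed number of blocks of the words $s_n$ eventually agrees with those of their limit.

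An even word in $W$ that ends in infinitely many hidden events has a silent cycle among the states it visits infinitely often. So the above applies to the set of words of $T_f$ that enter no free state, and gives a budget $\mathfrak s_0$.

Next, enumerate the pairs $(s,C)$ where $s\in T_f$ and $C\subseteq W$ contains no silent cycle. For the $j$-th pair, let $L$ consist of the prefixes of $s$ and of the extensions of $s$ in $T_f$ that afterwards enter only states of $C$. We obtain a budget $\mathfrak s_j$. Put
$$\mathfrak s=\mathfrak s_0\cup\bigcup_{j\ge1}\{Y\in\mathfrak s_j\mid Y\subseteq[j,\infty)\}.$$
This is a budget: for (B3), only finitely many $j$ matter once the least element of a set is fixed. Let $x\in\mathcal B_f$ have an infinite output. It satisfies (A1) through $\mathfrak s_0$. If $\operatorname{Inf}(x)$ contains no silent cycle, it satisfies (A2) through a pair $(s,\operatorname{Inf}(x))$.

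▷ *For each $n$ one can construct a computable solution $f$ with $\mathcal O_{[n]}\subseteq\theta(\mathcal B_f)$.*

Put $N=\ell(n+3)$. For each free state $q$, fix a silent cycle $\gamma_q$ at $q$. For each $C\subseteq W$ that has even largest color and contains a silent cycle, fix such a cycle $\gamma_C$ at a state $q_C$. Let $\mathcal Z$ consist of the words whose path stays in $W$ and which have one of these forms:

1. an $N$-bounded infinite word;
2. $u\,\gamma_q^{|v|}\,v\,y$, where the colors along $y$ are $N$-bounded;
3. $u\,\gamma_q^{|v_0|}v_0\,\gamma_C^{|v_1|}v_1\,\gamma_C^{|v_2|}v_2\cdots$, where $v_0$ ends in $q_C$ and each later $v_i$ is a cycle at $q_C$ that enters exactly the states of $C$.

In forms 2 and 3, the word $u$ is $N$-bounded and ends in the free state $q$.

Let $x$ be normal and $[n]$-admissible. If $x$ enters no free state, it has form 1 by (A1) and (H2). Otherwise its shortest prefix $u$ that enters a free state is $N$-bounded, for the same reason. By (A2) and (H2), inserting silent cycles turns $x$ into a word of form 2 or 3. This changes neither its output nor $\operatorname{Inf}(x)$. Hence $\mathcal O_{[n]}\subseteq\theta(\mathcal Z\cap\mathcal L_P)$.

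We check that the limit of any convergent sequence in $\mathcal Z$ is even. Passing to a subsequence, we may fix the form, $q$ and $C$. In form 1, or if $|u|$ is unbounded, the limit is $N$-bounded. Otherwise we may fix $u$. Now consider $v$, or $v_0,v_1,\dots$ in turn, and fix each along a subsequence for as long as its length is bounded. If one has unbounded length, the limit ends in a silent cycle repeated forever. If none does, the limit has form 2 or 3 itself. In all cases it is even.

Thus Lem. IV.3 applies to $\operatorname{pfx}\mathcal Z\cup\{\varepsilon\}$. This language is decidable, because $\mathcal Z$ is accepted by a nondeterministic one-counter Büchi automaton. The resulting solution proves the claim. ∎

### C. Partial Observation and Reactive Strategies

We return to tests on $\mathcal B_f$. Let $\pi$ be the projection onto a set $\Sigma_o$ of observable events, and require that $f(s)$ depend only on $\pi(s)$.

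**Theorem VI.2.** If $\Sigma_c\subseteq\Sigma_o$, it is decidable whether such a solution passes a given test. If so, a finite-state one that passes it can be computed.

*Proof.* Since unobservable events cannot be disabled, the solutions are the languages $L_P\cap\pi^{-1}(O)$, with $O\subseteq\Sigma_o^*$ nonempty and prefix-closed, that satisfy (T1)–(T3).

Call a nonempty set $C\subseteq Q$ *viable* if a single $O$ gives a solution from every state of $C$. For the tree $\Sigma_o^*$, this is a monadic second-order property of $O$. Indeed, (T1)–(T3) refer only to the states reachable under an observation, and to the regular sets of finite and infinite observations of non-even words and of $\Omega_P$-even words from each state. By Rabin's theorems [19], viability is decidable, and a regular witness $O_C$ can be computed. Write $Q(o)$ for the set of states reachable from $q_0$ under observation $o$. In a solution $T$, the set $Q(o)$ is viable for all $o\in\pi(T)$. We may thus assume that $Q(\varepsilon)$ is viable.

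Color observations by a deterministic parity automaton that accepts an infinite observation iff all words of $\lim L_P$ with that observation are even. Replace $\mathsf{Loop}(x)$ by the conjunction of three conditions:

- $x\in\mathcal L_P$;
- all sets $Q(o)$ along $x$ are viable;
- $\mathsf{Bd}(z)$ holds, where $z$ carries the new colors at the observable positions of $x$ and $0$ elsewhere.

The finite bursts of $z$ correspond to those of $\pi(x)$ and are spreads of them. So if a solution $T$ passes the test, Lem. IV.2 for $\pi(T)$, with the new colors, shows that the new sentence holds under some budget.

Conversely, suppose that it holds under some budget, and hence under some $[n]$. Let $L$ be the regular set of $n$-bounded observations along which all sets $Q(o)$ are viable. Put $O=\bigcup_{o\in L}o\,O_{Q(o)}$ and $T=L_P\cap\pi^{-1}(O)$. Conditions (T1) and (T3) are inherited from the witnesses.

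For (T2), let $x\in\lim T$. If $\pi(x)$ is infinite and lies in $\lim L$, then $x$ is even by the choice of colors. Otherwise only finitely many prefixes of $\pi(x)$ lie in $L$. As in Lem. IV.3, a suffix of $x$ then follows a single witness, so $x$ is even. Thus $T$ is a regular solution. Its behavior contains all words that satisfy the three conditions under $[n]$, so it passes the test. ∎

A *reactive strategy* is a map $g:I^*\to O$ from input histories to outputs. Its *traces* are the words $o_0i_0o_1i_1\cdots$ with $o_k=g(i_0\cdots i_{k-1})$.

**Proposition VI.3.** It is undecidable whether a given test can be passed, in each of the following variants:

(a) $\mathsf{Loop}$ denotes the trace set of a reactive strategy;

(b) controllable events may be unobservable;

(c) observation is full, but $\mathsf{Loop}$ may be negated.

*Proof.* Realizability of HyperLTL sentences by reactive strategies is undecidable [20]. Such a sentence applies quantifiers over traces to a regular relation.

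(a) A well-formed word is not a trace iff some different trace has the same inputs. So $\neg\mathsf{Loop}$ has a positive definition, and every HyperLTL sentence becomes a test.

(b) Let the plant alternate between unobservable controllable outputs and observable uncontrollable inputs. After an output, let any different output lead to a deadlock. Take $\mathcal L_P=\lim L_P$ and the trivial specification. A solution must enable exactly one output after each input history. So the closed-loop behaviors are exactly the trace sets of strategies, and (a) applies.

(c) Use the same plant under full observation. Add the requirement that no two distinct closed-loop words have the same inputs. ∎

So although plain supervisor synthesis reduces to a game [1], Thm. III.2 has no counterpart for tests on the plays of deterministic strategies. It depends on a supervisor being able to allow the behaviors of several solutions at once.

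### D. Algorithm

The proof of Thm. III.2 gives the following procedure.

1. Construct a parity realization, and compute $W$ and the solutions $T_q$. If $q_0\notin W$, report failure.
2. Form $\widehat\varphi$ by (2) and compute a recognizer for it (Prop. V.4).
3. Check whether $(e,e)\in F$, as in the proof of Thm. V.1. If not, no solution passes $\varphi$.
4. Otherwise compute $N$ as in Sec. VI-A and return $f_N$.

Each quantifier adds one exponential to the size of the semigroup. No elementary time bound is possible, because tests include all monadic second-order sentences over $(\mathbb N,<)$ [21]. The interface lower bound (1) is much cheaper.

**Theorem VI.4.** Given a parity realization, a map $\theta:\Sigma\to\Delta$ and a nondeterministic Büchi automaton for $\mathcal R$, it is PSPACE-complete to decide whether some fully observing solution $f$ satisfies $\mathcal R\subseteq\theta(\mathcal B_f)$.

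*Proof.* For hardness, take the transitions of a Büchi automaton as controllable events, with their letters as outputs. Let $\mathcal L_P$ be the set of accepting runs, let the specification be trivial, and put $\mathcal R=\Delta^\omega$. The answer is positive iff the automaton is universal, which is PSPACE-hard to decide [22].

For membership, note first that viability of a state is in NP [4], since parity conditions are both Streett and Rabin conditions. So $W$ can be computed in polynomial space. Assume $q_0\in W$. By Sec. VI-A, we must decide whether $\forall w\,\psi(w)$ holds under some budget, where
$$\psi(w)\ =\ w\notin\mathcal R\ \vee\ \exists y\,\big(\chi(w,y)\wedge\mathsf{Bd}(y)\big).$$
Here $y$ is a sequence of transitions, colored by $\Omega$. The relation $\chi$ says that $y$ is an $\Omega_P$-even path from $q_0$ inside $W$ with output $w$.

Let $(S,h,F,m)$ recognize $\psi$, and put $G=\langle h(\Delta)\rangle$. We claim that $\forall w\,\psi(w)$ holds under some budget iff $(s,e)\in F$ for all $s,e\in G$ with $e$ idempotent.

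If all these pairs are in $F$, apply (R1) to the $[2]^m$-exact forests of Lem. V.2. Suppose instead that some such pair $(s,e)$ is outside $F$. Unfold fixed expressions for $s,e,e,\dots$ from left to right into a word with a forest. At each sharp node, append children until the support leaves a prescribed budget, which happens by (B3). The height does not depend on that budget. So for every $\mathfrak s$, (R2) gives a word on which $\psi$ fails under $\mathfrak s$. This proves the claim.

The relation $\chi$ is saturated by the semigroup of triples (source, target, largest $\Omega_P$-color), with a zero added. Hence $\chi\wedge\mathsf{Bd}$ has a recognizer on a semigroup $S_1$ of polynomial size. Likewise, $\mathcal R$ and its complement are saturated by the subsets of a polynomial-size semigroup $S_2$ of path summaries. So the elements of $S$ can be taken to be pairs of subsets of $S_1$ and $S_2$. Products, $\sharp$ and membership in $F$ are then computable in polynomial time.

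As in Kirsten's algorithm for limitedness [23], it remains to bound the nesting of $\sharp$. After adjoining an identity, represent each subset $U$ by the relation $\{(t,tu)\mid u\in U\}$. This embeds $S$ into the monoid of $r\times r$ Boolean matrices, where $r=|S_1|+|S_2|+2$. Jecker [24] proved that a chain of $\mathcal J$-classes containing idempotents in this monoid has at most $(r^2+r+2)/2$ members.

Every element of $G$ has an expression that applies $\sharp$ only where $e^\sharp\ne e$. By (F2), the arguments of nested applications lie in strictly descending $\mathcal J$-classes, from the inside out. So the nesting depth is polynomial. We can guess and evaluate such an expression from left to right, storing one partial product per level. A pair outside $F$ can thus be found in nondeterministic polynomial space, and Savitch's theorem completes the proof. ∎

## References

[1] R. Majumdar and A.-K. Schmuck, "Supervisory controller synthesis for non-terminating processes is an obliging game," arXiv:2007.01773, 2020.

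[2] P. J. Ramadge and W. M. Wonham, "Supervisory control of a class of discrete event processes," *SIAM J. Control Optim.*, vol. 25, 1987.

[3] J. G. Thistle and W. M. Wonham, "Supervision of infinite behavior of discrete-event systems," *SIAM J. Control Optim.*, vol. 32, 1994.

[4] J. G. Thistle, "On control of systems modelled as deterministic Rabin automata," *Discrete Event Dyn. Syst.*, vol. 5, 1995.

[5] K. Chatterjee, F. Horn, and C. Löding, "Obliging games," *CONCUR*, 2010.

[6] D. Hausmann and N. Piterman, "Faster and smaller solutions of obliging games," arXiv:2407.11856, 2024.

[7] J. Bernet, D. Janin, and I. Walukiewicz, "Permissive strategies: from parity games to safety games," *RAIRO Theor. Inform. Appl.*, vol. 36, 2002.

[8] D. Neider, R. Rabinovich, and M. Zimmermann, "Down the Borel hierarchy: solving Muller games via safety games," arXiv:1210.2457, 2012.

[9] S. Pinchinat and S. Riedweg, "You can always compute maximally permissive controllers under partial observation when they exist," *American Control Conference*, 2005.

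[10] T. Colcombet, "Regular cost functions, Part I: logic and algebra over words," *Log. Methods Comput. Sci.*, vol. 9, 2013.

[11] D. Kuperberg and M. Vanden Boom, "On the expressive power of cost logics over infinite words," *ICALP*, 2012.

[12] M. Bojańczyk, "Star height via games," *LICS*, 2015; arXiv:1708.03603.

[13] M. Holtmann, Ł. Kaiser, and W. Thomas, "Degrees of lookahead in regular infinite games," *Log. Methods Comput. Sci.*, vol. 8, 2012.

[14] D. Niwiński, P. Parys, and M. Skrzypczak, "A dichotomy theorem for ordinal ranks in MSO," *STACS*, 2025; arXiv:2501.05385.

[15] I. Simon, "Factorization forests of finite height," *Theoret. Comput. Sci.*, vol. 72, 1990.

[16] D. Perrin and J.-É. Pin, *Infinite Words*. Elsevier, 2004.

[17] K. Hashiguchi, "Limitedness theorem on finite automata with distance functions," *J. Comput. Syst. Sci.*, vol. 24, 1982.

[18] D. Alspach and S. Argyros, "Complexity of weakly null sequences," *Dissertationes Math.*, vol. 321, 1992.

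[19] M. O. Rabin, *Automata on Infinite Objects and Church's Problem*. AMS, 1972.

[20] B. Finkbeiner, C. Hahn, P. Lukert, M. Stenger, and L. Tentrup, "Synthesizing reactive systems from hyperproperties," *CAV*, 2018.

[21] A. R. Meyer, "Weak monadic second order theory of successor is not elementary-recursive," *Logic Colloquium*, Lecture Notes in Math. 453, 1975.

[22] A. P. Sistla, M. Y. Vardi, and P. Wolper, "The complementation problem for Büchi automata with applications to temporal logic," *Theoret. Comput. Sci.*, vol. 49, 1987.

[23] D. Kirsten, "Distance desert automata and the star height problem," *RAIRO Theor. Inform. Appl.*, vol. 39, 2005.

[24] I. Jecker, "A Ramsey theorem for finite monoids," *STACS*, 2021; arXiv:2101.05895.
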